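# Pricing a Level in the Minimum Hub Cover Problem on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baker's technique reduces covering problems on planar graphs to exact computations on graphs with few levels. We ask how much more a level costs for minimum hub cover than for minimum vertex cover. Let $\varphi$ be the golden ratio and let $\alpha=2\log_2\varphi\approx1.388$. We give polynomial-time reductions in both directions that exchange $k$ levels of hub cover for $\alpha k$ levels of vertex cover, up to a factor $1+\varepsilon$ and an additive $O(\log n)$. Hence, without any complexity assumption, the optimal exponential base of the first problem is the $\alpha$-th power of that of the second. The same holds for planar graphs supplied with a tree decomposition of width $t$. We solve planar hub cover in time $\varphi^{2t}n^{O(1)}$ and in time $\varphi^{(2\omega+\varepsilon)k}n^{O(1)}$, where $\omega$ is the matrix multiplication exponent. For dynamic programs that use only minimum and addition and work for all nonnegative vertex weights, we prove that the optimal bases are exactly $\varphi^6\approx17.94$ per level and $\varphi^2\approx2.618$ per unit of width. No such program attains the $O(8^kn)$ bound stated in the literature.

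*Keywords:* minimum hub cover problem, planar graph decomposition, outerplanarity, treewidth, dynamic programming

## 1. Introduction

The *minimum hub cover* (MHC) problem is a variant of the *minimum vertex cover* (MVC) problem in which a selected vertex also covers the edges joining its neighbors. It is used to choose the vertices of a query graph around which a subgraph search is organized.

**Definition 1.** A set $S$ of vertices of a graph $G$ is a *hub cover* if every edge has an end in $S$ or forms a triangle with a vertex of $S$. The MHC problem asks for a smallest hub cover.

Yelbay et al. (2016) apply the technique of Baker (1994) to MHC. They cut a planar graph into pieces of about $k$ levels and solve each piece exactly. For that step they state a running time of $O(8^kn)$, the same as Baker's bound for MVC, and refer to Yelbay (2014) for details. However, a dynamic program for MHC must remember more than one for MVC. An edge on the boundary of a subproblem can be covered from either side while neither of its ends is selected. What does this additional information cost?

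**Definition 2.** The *level base* of a problem is the infimum of the numbers $\beta\ge1$ for which it can be solved in time $\beta^kn^{O(1)}$ on $n$-vertex graphs given with a $k$-level planar embedding. The *width base* is defined likewise for planar graphs given with a tree decomposition of width $t$, with $\beta^t$ in place of $\beta^k$.

Write $\varphi=(1+\sqrt5)/2$ and $\alpha=2\log_2\varphi$. Our contributions are as follows.

(i) The level base and the width base of MHC are the $\alpha$-th powers of those of MVC. No complexity assumption is needed (Theorem 4.1).

(ii) The width base of MHC is at most $\varphi^2$, and its level base is at most $\varphi^{2\omega}<8.72$ (Theorem 3.1).

(iii) If satisfiability of $N$-variable CNF formulas with unrestricted clause length requires exponential base 2, then the width base is exactly $\varphi^2$ and the level base is at least $\varphi^4$ (Corollary 4.1).

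(iv) For $(\min,+)$ dynamic programs that solve the weighted problem, the optimal bases are exactly $\varphi^6$ per level and $\varphi^2$ per unit of width. This is again unconditional (Theorems 3.1 and 5.1).

## 2. Review of Related Literature

Hub covers were studied earlier as neighborhood sets (Sampathkumar and Neeralagi, 1985; Lehel and Tuza, 1986). The only explicit base we know of for MHC on graphs with few levels is the one stated by Yelbay et al. (2016). We have not examined the algorithm in the thesis they cite. For MVC, the matrix multiplication method of Dorn (2006) improves Baker's base 8 to $2^\omega$, and $\omega\le9/4$ (OpenAI, 2026; Pass, 2026). Our algorithm uses Dorn's method. The need to store information on pairs of separator vertices is familiar from subgraph hitting problems (Cygan et al., 2017).

Lokshtanov et al. (2018) derived optimal bases for treewidth from the Strong Exponential Time Hypothesis, and we borrow their idea of encoding bits in groups. Van Geffen et al. (2020) extended such bounds to planar graphs. Refutations of the bounded-clause-length hypothesis were announced in 2026, while the unrestricted version remains open (see Kundu et al., 2026). We therefore state the main result as an equivalence, in the spirit of Iwata and Yoshida (2015) and Lampis (2025). Routing wires along a tree to obtain a planar drawing appears in Eppstein (2018).

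Section 5 uses the exchange method for monotone computations of Jerrum and Snir (1982). Korhonen (2021) proved lower bounds for independent set in the same model.

## 3. Solving MHC on Planar Graphs

In this section we decompose a planar graph along cycles and count what must be remembered on a cycle.

### 3.1. Problem Formulation

Graphs are simple, and we assume $n\ge4$ and $t\ge3$. In a plane graph, level 1 consists of the vertices on the outer face. Level $i$ consists of those on the outer face after the earlier levels are deleted. We use two standard facts: levels on a common face differ by at most one, and a vertex of level $i>1$ shares a face with one of level $i-1$. Hidden constants may depend on $\varepsilon$.

We work in a plane triangulation $H$ containing $G$ as a subgraph. A *state* of a path or cycle of $H$ *selects* some of its vertices that belong to $G$ and *marks* some of its edges, subject to no marked edge having a selected end. A mark means that the edge is still waiting for a hub.

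Reading the vertices and edges of a path in order turns a state into a *sparse* bit string, that is, one without two consecutive ones. The number $\sigma_L$ of sparse strings of length $L$ satisfies the Fibonacci recurrence, so
$$\varphi^{L}\le \sigma_L\le\varphi^{L+1}. \tag{1}$$
A path therefore holds about $\alpha$ bits per vertex.

### 3.2. Decomposition into Cycles

A *splitting path* of a cycle $C$ joins two distinct vertices of $C$ and otherwise lies strictly inside $C$. It divides the disc bounded by $C$ into two discs bounded by cycles. A *cycle decomposition* of $H$ is a rooted binary tree of cycles such that:

- the root is the outer triangle, and the leaves are the inner faces;
- the children of each other node arise from a splitting path;
- every triangle of $H$ is a node.

Here the root, unless it is a leaf, is split in the same way. The *length* $\ell$ of the decomposition is the largest length of a node. Its *span* $\theta$ is the largest number of vertices in a node together with its splitting path. The decomposition has $O(n)$ nodes. Each edge involved in a split lies on two of its three cycles, so $2(\theta+1)\le3\ell$.

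The next proposition adapts known tools: fundamental cycles (Lipton and Tarjan, 1979), triangulation without increasing treewidth (Biedl and Ruiz Velázquez, 2013), and the description of planar separators by curves (Bouchitté et al., 2003).

**Proposition 3.1.** *In polynomial time one can find a triangulation $H\supseteq G$ on at most $n+1$ vertices and a cycle decomposition with*

*(a) $\ell\le2k+4$ and $\theta\le3k+5$, given a $k$-level embedding of $G$;*

*(b) $\theta\le t+1$, given a tree decomposition of width $t$ of the planar graph $G$.*

*Proof.* The interiors of two triangles of $H$ are nested or disjoint. For a triangle $\Delta$ that is not an inner face, take everything on or inside $\Delta$ and delete the interiors of the maximal triangles properly inside it. The result is a triangulation, the *piece* of $\Delta$. It suffices to split each piece down to its inner faces. Gluing the resulting trees then makes every triangle a node.

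(a) Insert into each face a vertex joined to all vertices of that face. Keep the vertex $r$ inserted in the outer face, and contract each other new vertex into a neighbor of least level. Remove parallel edges and extend to a triangulation $H$, drawn with $r$ on the outer face. Every vertex is within distance $k$ of $r$.

In the piece of $\Delta$, every vertex is within distance $k$ of $\Delta$, since an excursion into a deleted interior can be shortcut. A breadth-first tree of the piece rooted on $\Delta$ thus has depth at most $k+1$. Its fundamental cycles have length at most $2k+3$, and $\Delta$ is one of them.

Let $C$ be the fundamental cycle of an edge $uv$, not an inner face, and let $uvw$ be the face on $uv$ inside $C$. If $w\in C$, split successively along those of $uw,wv$ that are chords. Otherwise split off the face along the path $uwv$. Then split the remaining cycle along the tree path from $w$ to $C$, unless this path is the edge $wu$ or $wv$. In all cases we are left with one face and at most two fundamental cycles, and no intermediate cycle is longer than $|C|+1$. Recursion proves (a).

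(b) Turning the bags into cliques gives a chordal graph $M\supseteq G$ with clique number at most $t+1$. We first triangulate $G$ while maintaining such an $M$. Gluing chordal graphs along cliques preserves chordality.

To connect $G$, restrict $M$ to the components of $G$ and add the same bridges to both graphs. Next, let $x$ be a cut vertex. Choose neighbors $u,w$ that are consecutive around $x$ and lie on different sides $V_1,V_2$ of a separation with $V_1\cap V_2=\{x\}$. Add $uw$ to $G$, and replace $M$ by $M[V_1]\cup M[V_2]+uw$.

Once $G$ is 2-connected, a face of length at least four has a chord $xy$ in $M$. If $xy\notin E(G)$, draw it in that face. Otherwise $\{x,y\}$ separates the two arcs of the face, giving sides $V_1,V_2$ with intersection $\{x,y\}$. Each arc forms a cycle with $xy$, so by chordality it contains a common $M$-neighbor of $x$ and $y$. Call these neighbors $u$ and $w$. Add $uw$ to $G$ and replace $M$ as before. This glues $M[V_1]$ and $M[V_2]$ to the clique $\{x,y,u,w\}$ along triangles. Repeating these steps yields $H$.

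Now work in a piece $J$. We claim that a cycle $C$ that is a clique of $M$, and is not an inner face, has a splitting path $P$ such that $V(C\cup P)$ is a clique of $M$. Applying the claim recursively from $\Delta$ proves (b).

Maintain a clique $X\supseteq V(C)$ of $M$ lying on or inside $C$, initially $X=V(C)$. If $J[X]$ contains a splitting path, stop. Otherwise a single face $f$ of $J[X]$ inside $C$ is incident with all edges of $C$. Let $D$ be the set of vertices of $J$ lying in $f$.

There are at least two faces of $J$ in $f$. They are linked through edges outside $J[X]$, and each such edge has an end in $D$. Hence $D$ is nonempty and connected, and $N_J(D)\subseteq X$ contains all boundary vertices of $f$.

In a clique tree of $M$, the bags meeting $D$ form a subtree. This subtree and the subtrees of the vertices of $N_J(D)$ intersect pairwise. By the Helly property, $N_J(D)\cup\{d\}$ is a clique for some $d\in D$. Take this clique as the new $X$. The next face $f$, if one is needed, lies in the old one and excludes $d$. Thus $D$ shrinks and the process stops. □

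### 3.3. Exact Algorithm with a Running Time Guarantee

We first describe a nondeterministic procedure. At the root, guess the selected vertices and mark every edge of $G$ on the root that has no selected end. Then run Algorithm 1. At a node $C$ with splitting path $P$, write $P_1,P_2$ for the two arcs of $C$ and $C_i=P_i\cup P$ for the children.

**Algorithm 1**

1. **Input:** a node $C$ and a state of $C$.
2. If $C$ is a triangle of $G$ with a selected vertex, erase all marks.
3. If $C$ is a leaf, accept if no mark remains, and reject otherwise.
4. Let $\pi_i$ be the state on $P_i$. Guess a state $\gamma$ of $P$ that agrees with these at its ends.
5. Let $\bar\gamma$ select the same vertices as $\gamma$ and mark exactly those edges of $G$ on $P$ that have no selected end and are unmarked in $\gamma$.
6. Accept if the calls on $C_1$ with $(\pi_1,\gamma)$ and on $C_2$ with $(\pi_2,\bar\gamma)$ both accept.

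**Proposition 3.2.** *The sets selected in accepting executions are exactly the hub covers of $G$.*

*Proof.* Each vertex and each edge is introduced once, either at the root or on a splitting path. An edge $e$ of $G$ with no selected end is marked at the root or in exactly one child. Its mark then descends a chain of nodes containing $e$. Acceptance requires this chain to contain a triangle of $G$ whose third vertex is selected, so $e$ is covered.

Conversely, given a hub cover, choose a covering triangle for each such edge $e$. This triangle is a node containing $e$, so it lies on one of the at most two chains starting where $e$ is introduced. Send the mark down that chain, and mark no other edges. □

A *$(\min,+)$ circuit for $G$* has the vertex weights and the constant 0 as inputs, and uses binary minimum and addition gates. It must output the minimum weight of a hub cover for all nonnegative weights. The circuit may depend arbitrarily on $G$. Table recurrences such as Baker's have this form when each vertex is charged only once.

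**Theorem 3.1.** *Let $G$ be planar and let $\varepsilon>0$. Given a tree decomposition of width $t$, MHC can be solved in time $\varphi^{2t}n^{O(1)}$, and $G$ has a $(\min,+)$ circuit of that size. Given a $k$-level embedding, MHC can be solved in time $\varphi^{(2\omega+\varepsilon)k}n^{O(1)}$, and $G$ has a $(\min,+)$ circuit of size $\varphi^{6k}n^{O(1)}$.*

*Proof.* For each state of $C$, let $T_C$ record the least weight selected strictly inside $C$ in an accepting execution. After Step 2 has been applied,
$$T_C(\pi_1,\pi_2)=\min_\gamma\bigl\{T_{C_1}(\pi_1,\gamma)+w(\gamma)+T_{C_2}(\pi_2,\bar\gamma)\bigr\}, \tag{2}$$
where $w(\gamma)$ is the weight of the selected inner vertices of $P$.

Fix the status of the two ends of $P$. By (1), a path with $j$ edges then has at most $\varphi^{2j}$ states. So (2) is a min-plus matrix product whose dimensions $d_1\ge d_2\ge d_3$ satisfy
$$d_1d_2d_3\le\varphi^{2\theta+2},\qquad d_1d_2\le\varphi^{2\ell}.$$
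Evaluating it directly, with infeasible entries omitted, gives the width bound and both circuit bounds by Proposition 3.1.

For unit weights, the finite entries are at most $n$. Replace an entry $j$ by $(d_1+1)^j$, and $\infty$ by 0. The min-plus product can then be read from an ordinary product of integers of polynomial bit length. For any $\tau>\omega$, cutting the matrices into squares of side $d_3$ computes this product in $O(d_1d_2d_3^{\tau-2})=O(\varphi^{\tau\ell})$ operations. Now use $\ell\le2k+4$. An optimal cover is recovered by tracing back through the tables. □

## 4. Converting between MHC and MVC

We now show that $\alpha$ is the exact rate of exchange between the two problems. The reductions concern their decision versions and pass through an intermediate problem whose width is measured in bits.

### 4.1. From Graphs to Programs

A *$c$-local instruction* names at most $c$ one-bit cells and a relation between their old and new contents. It chooses permitted new contents nondeterministically, and rejects if there are none.

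A *split program* is a rooted binary tree in which each node has its own cells and a list of instructions. After a non-leaf node executes its list, it passes $a$ designated cells to its first child and $a'$ other designated cells to its second child. In addition, one string of $g$ bits is guessed and given to both children. The numbers $a,a',g$ depend on the node, and cells that receive no value start at zero. The program accepts if it has a run in which no instruction rejects.

The *memory* $\mu$ is the largest number of cells at a node. The *load* $\nu$ is the maximum of $\mu$ and all sums $a+a'+g$.

**Proposition 4.1.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. Given $G$, a budget $b\le n$, and a decomposition from Proposition 3.1, one can construct in polynomial time a $c$-local split program that accepts if and only if $G$ has a hub cover of size at most $b$, with*
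$$\mu\le(\alpha+\varepsilon)\ell+O(\log n),\qquad \nu\le(\alpha+\varepsilon)\theta+O(\log n).$$
*The same holds for vertex covers with 1 in place of $\alpha$.*

*Proof.* We implement Algorithm 1 on the decomposition tree. Store a sparse string in blocks of $q$ bits, padding with zeros. By (1), a block can be packed into $\lceil(q+1)\log_2\varphi\rceil$ cells. Choose the constant $q$ so that this is at most $(\alpha+\varepsilon)q/2$. A single instruction on $O(q)$ cells can read or rewrite any fixed number of blocks.

Each node passes the packed state $\pi_i$ and a share of its remaining budget to child $i$. The common guess is the packed interior of $\gamma$. Both children check, block by block, that the guess is valid. The first child deducts the newly selected vertices from its budget and rejects if the budget is exceeded. The second child changes $\gamma$ into $\bar\gamma$ one edge at a time, which preserves sparseness. The initial choices at the root, Steps 2 and 3, and the budget arithmetic need only $O(\log n)$ further cells.

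It remains to rearrange a cycle from the two strings in which it arrives into the two strings in which it leaves, without making a second copy. Regard the blocks as one bit array of length $2\ell+O(q)$. The required layout is obtained by cutting this array into a bounded number of segments, permuting and reversing them, and duplicating two end bits. Each segment is a subpath or a run of zeros.

A bounded number of interval reversals achieves the rearrangement. Perform each reversal by swapping bits from the outside inward. At every moment the array consists of a bounded number of sparse segments, and the positions of their boundaries do not depend on the data. Keep the blocks containing such a boundary unpacked in $O(q)$ scratch cells, and keep all other blocks packed. Each swap, together with the necessary repacking, is then an $O(q)$-local instruction.

This gives the bound on $\mu$. The three strings at a split have total length at most $2\theta+O(1)$, which gives the bound on $\nu$. Correctness follows from Proposition 3.2.

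For MVC, store only the vertex bits, without packing, and reject when an edge of $G$ has no selected end. □

### 4.2. From Programs to Graphs

We need gadgets that perform local computations and links that carry information between them. The gadgets come from the standard reduction for planar satisfiability.

**Proposition 4.2.** *For every nonempty $R\subseteq\{0,1\}^d$ there is a triangle-free graph drawn without crossings in a disc, with $d$ terminals in a prescribed order on the boundary, whose minimum vertex covers induce exactly the patterns in $R$ on the terminals. The terminals have pairwise distance at least three, and every component contains one.*

*Proof.* Express $R$ by a formula with auxiliary variables and at most three literals per clause. Draw its incidence graph in the disc with the $d$ original variables on the boundary. Remove crossings using the crossover formula of Lichtenstein (1982). This is a planar formula of the same kind with boundary variables $x,y,x',y'$, in this order, whose values extend to a satisfying assignment exactly when $x=x'$ and $y=y'$. Repeat literals so that each clause has three.

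Replace each variable by a sufficiently long even cycle whose vertices alternately represent its two literals. Replace each clause by a 9-cycle with three equally spaced ports. Following the drawing, join each port to its own vertex representing the corresponding literal. As terminals, take unused positive vertices on the cycles of the original variables. The joining edges form a matching, so the triangle and distance conditions hold.

A minimum cover of a variable cycle takes all vertices of one literal. A minimum cover of a 9-cycle has five vertices, and it can contain any two ports but not all three. Thus the covers that are minimum on every cycle encode exactly the satisfying assignments. Such covers exist because $R\neq\emptyset$, so they are the minimum covers of the graph. Finally, delete any component without a terminal. □

**Proposition 4.3.** *Fix $c$ and $\varepsilon>0$. From a $c$-local split program one can construct in polynomial time a plane graph $G$ and an integer $B$ such that $G$ has a hub cover of size at most $B$ if and only if the program accepts. The graph has at most*
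$$(1/\alpha+\varepsilon)\mu/2+O(1)$$
*levels and comes with a tree decomposition of width at most $(1/\alpha+\varepsilon)\nu+O(1)$. The same holds for vertex covers with 1 in place of $\alpha$.*

*Proof.* **The code.** Classify the states of a $p$-vertex path by their numbers of selected vertices and marked edges. By (1), some class has at least $\varphi^{2p-1}/(p(p+1))$ members. For a sufficiently large constant $p$, we can therefore choose $2^s$ *codewords* from one class, with $s\ge2c$ and $p/s\le1/\alpha+\varepsilon$. We may assume $c\ge2$.

**A plane network.** Group the cells into rows of $s$. Using $h=\lceil\mu/s\rceil+4$ rows, we can pad $a,a',g$ to positive multiples of $s$. Extra swap instructions put incoming and outgoing data in any desired rows. We may assume that each node has at least two instructions.

Represent each program node by a grid with $h$ rows and one column per instruction. Each grid edge carries an $s$-bit value. Horizontal edges carry the contents of their row. The vertical edges of a column all carry the same permitted pair of old and new contents of the cells named by its instruction. Each grid vertex checks this condition on its vertical edges, checks the named cells in its row, and checks that the other cells of the row are unchanged. A missing left edge stands for zeros, and a missing right edge is unconstrained.

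Place the two child grids to the right of their parent, one above the other, keeping their subtrees apart. The top $a/s$ rows of the parent continue into the top rows of the upper child. The next $g/s$ rows of that child are joined on the left, by nested edges, to the top $g/s$ rows of the lower child. The next $a'/s$ rows of the parent continue into the next rows of the lower child. This network is plane, and its consistent assignments describe exactly the accepting runs.

The top and bottom sides of every grid lie on the outer face. Hence every grid square is at dual distance at most $h/2$ from the outer face. The nonvertical edges form disjoint paths, so every bounded face has a vertical edge, and that edge borders a grid square. All faces are therefore at dual distance at most $h/2+1$ from the outer face.

**Links.** Thicken network vertices into discs and network edges into bands, and orient each edge arbitrarily. At the tail of a band place terminals $v_1,l_1,v_2,\dots,l_{p-1},v_p$. Opposite them, at the head, place terminals $w_1,r_1,w_2,\dots,r_{p-1},w_p$. Add the edges
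$$v_iw_i\quad(i\le p),\qquad v_iv_{i+1},\ l_iv_i,\ l_iv_{i+1},\ r_iv_i,\ r_iv_{i+1}\quad(i<p).$$
The edges $v_1w_1$ and $v_pw_p$ form the sides of the band. Between $v_iw_i$ and $v_{i+1}w_{i+1}$ we draw the 4-cycle $v_il_iv_{i+1}r_i$ with its chord, so there are no crossings. Beside each added edge incident with $l_i$ or $r_i$, place a *guard* adjacent to both its ends and to a new pendant vertex.

A codeword with selected set $S$ and marked set $F$ is represented as follows. At the tail, $v_i$ is in the cover exactly when vertex $i$ is in $S$, and $l_i$ is in the cover exactly when edge $i$ is in $F$. At the head, $w_i$ and $r_i$ follow the complementary rule.

Fill each disc with the gadget of Proposition 4.2 that allows exactly the tuples of codewords permitted at that network vertex. Only finitely many gadgets occur, so they have bounded size. If some vertex permits no tuple, output a fixed no-instance instead. Let $B$ be the number of guards plus the sum of the vertex cover numbers of the gadgets.

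**Correctness.** Gadget edges, pendant edges and the edges $v_iw_i$ lie in no triangle. So every hub cover has at least $B$ vertices, and one of size $B$ restricts to a minimum vertex cover of each gadget.

Suppose such a cover represents $(S,F)$ at the tail of a link and $(S',F')$ at its head. The edges $v_iw_i$ are covered exactly when $S'\subseteq S$, which means $S'=S$ because the sizes agree. The only common neighbors of $v_i$ and $v_{i+1}$ are $l_i$ and $r_i$. Since no edge of $F'$ has an end in $S$, the edges $v_iv_{i+1}$ are all covered exactly when $F'\subseteq F$, which means $F'=F$. Thus the cover describes an accepting run.

Conversely, given an accepting run, take corresponding minimum covers of the gadgets together with all guards. The guards cover the edges beside them, and the preceding paragraph handles the other link edges. This is a hub cover of size $B$.

**Levels.** The part of a network face $f$ outside the discs and bands lies in one face $\hat f$ of $G$. If a band separates $f$ from $f'$, then $v_1$ lies on one of $\hat f,\hat f'$ and $v_p$ lies on the other. Consecutive vertices $v_i$ share a face. Hence the largest levels on $\hat f$ and $\hat f'$ differ by at most $p$. Every vertex of $G$ reaches some $\hat f$ in boundedly many steps between vertices sharing a face. So $G$ has at most $ph/2+O(1)$ levels.

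**Width.** List the vertices of each grid column by column to form a path. At each split, add a junction adjacent to the end of the parent's path and to the beginnings of the children's paths. Route each network edge along the resulting tree. At most $h+3$ routes meet a grid vertex, and $(a+a'+g)/s$ routes meet a junction.

Put the vertices $v_1,\dots,v_p$ of each link in all bags along its route. Put each gadget in the bag of its grid vertex, together with the guards adjacent to its $l$- and $r$-terminals and their pendant vertices. This is a tree decomposition of width at most $p\nu/s+O(1)$.

**Vertex covers.** Keep only the terminals $v_i,w_i$ and the edges $v_iw_i$ in each link, and use subsets of size $\lfloor p/2\rfloor$ as codewords. Now $s/p$ can be made arbitrarily close to 1. Consecutive vertices $v_i$ still share a face, and the same proof applies. □

### 4.3. The Rate of Exchange

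Composing the two constructions gives the main result.

**Theorem 4.1.** *For every $\varepsilon>0$ there are polynomial-time many-one reductions*

- *from MHC with $k$ levels to MVC with at most $(\alpha+\varepsilon)k+O(\log n)$ levels;*
- *from MVC with $k$ levels to MHC with at most $(1/\alpha+\varepsilon)k+O(\log n)$ levels.*

*Both statements also hold for planar graphs with a given tree decomposition, with its width in place of the number of levels. Consequently, for both the level base and the width base,*
$$\beta_{\mathrm{MHC}}=\beta_{\mathrm{MVC}}^{\,\alpha}.$$

*Proof.* Apply Proposition 3.1, then Proposition 4.1 for one problem, and then Proposition 4.3 for the other, with sufficiently small error parameters. The factor 2 in $\ell\le2k+4$ cancels the factor $1/2$ in the level bound. An additive $O(\log n)$ in an exponent costs only a polynomial factor. Letting $\varepsilon\to0$ gives $\beta_{\mathrm{MHC}}\le\beta_{\mathrm{MVC}}^\alpha$ and $\beta_{\mathrm{MVC}}\le\beta_{\mathrm{MHC}}^{1/\alpha}$. □

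In particular, the level base of MHC is at most 8 if and only if that of MVC is at most $8^{1/\alpha}\approx4.471$. The best bound we know for MVC is $2^{9/4}\approx4.757$.

**Corollary 4.1.** *Assume that for no $\delta>0$ can satisfiability of CNF formulas with $N$ variables and $m$ clauses of unrestricted length be decided in time $(2-\delta)^N(N+m)^{O(1)}$. Then the width base of MHC is $\varphi^2$, and its level base lies between $\varphi^4$ and $\varphi^{2\omega}$.*

*Proof.* A one-node, 2-local program with $\mu=\nu=N+1$ guesses an assignment and evaluates the clauses one at a time in its spare cell. Proposition 4.3 gives the lower bounds $2^\alpha=\varphi^2$ and $2^{2\alpha}=\varphi^4$. Theorem 3.1 gives the upper bounds. □

## 5. Limits of Dynamic Programming

For $(\min,+)$ circuits we can determine the bases without assumptions. The hard instance has three arms, any two of which share $N$ bits. We show that some gate in each optimal computation almost determines all $3N$ bits.

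**Theorem 5.1.** *For every $0<\varepsilon<1$ and all sufficiently large $k$, there is a plane graph with at most $k$ levels and $O(k^3)$ vertices for which every $(\min,+)$ circuit has at least $(\varphi^6-\varepsilon)^k$ gates. Likewise, for all sufficiently large $t$, some planar graph of treewidth at most $t$ with $O(t^3)$ vertices requires $(\varphi^2-\varepsilon)^t$ gates.*

*Proof.* **The instance.** Let $N\ge4$ and $L=16N+1$. Choose $z_1,\dots,z_L\in\mathbb F_2^{2N}$ such that every subfamily of size at least $L/4$ spans a subspace of codimension at most 7. A random choice works. There are at most $2^{16N}$ subspaces of codimension 8, and each contains at least $L/4$ of the vectors with probability at most $2^L2^{-8L/4}=2^{-L}$.

Consider a split program with three nodes, called *arms*. The root guesses $X,Y\in\mathbb F_2^N$ and passes one to each child. The children share a guess $Z\in\mathbb F_2^N$. Each arm thus holds two of the three vectors. In one spare cell it successively computes the inner products of their concatenation with $z_1,\dots,z_L$. The program has $\mu=2N+1$, $\nu=3N$ and $O(N^2)$ instructions, and every triple $(X,Y,Z)$ gives an accepting run.

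Apply the construction of Proposition 4.3 with one addition. Whenever a gadget completes an inner product, give it two extra terminals, outside the bands, representing that bit and its complement. Call such a pair a *position*. The level and width arguments are unchanged. The resulting graph has $O(N^3)$ vertices, at most $(1/\alpha+\eta)N+O(1)$ levels, and treewidth at most $3(1/\alpha+\eta)N+O(1)$, where $\eta>0$ is as small as we wish.

Every minimum hub cover has size $B$ and encodes a triple. It contains exactly one vertex of each position, as dictated by that triple. Every triple occurs. It now suffices to prove that every circuit has at least $2^{3N-42}$ gates.

**Derivations.** Unfold the circuit from its output, retaining one input of each minimum gate and both inputs of each addition gate. The weight leaves of such a *derivation* form a multiset of vertices. The circuit outputs the least weight of these multisets.

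The support of each multiset is a hub cover, as we see by giving it weight zero and all other vertices weight one. So each multiset has size at least $B$, and those of size $B$ are minimum hub covers. Conversely, every minimum hub cover has a derivation, as we see by giving its vertices weight one and all other vertices weight $B+1$. Fix a minimum cover and a derivation for each triple.

A vertex set *owns* an arm if it meets more than half of that arm's positions. It *sees* the arm if it meets at least a quarter. In the derivation of a cover $S$, choose a lowest node whose leaves own at least two arms. This node is an addition gate, and we assign the triple to that gate.

The node partitions $S$ into the sets $S_1,S_2$ derived by its two inputs and the remainder $S_3$. None of these parts owns two arms. For $S_1$ and $S_2$ this follows from the choice of the node. For $S_3$ it holds because $S_1\cup S_2$ owns two of the three arms.

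**Counting.** Fix $S$, with triple $(X,Y,Z)$. Let $S'$, with triple $(X',Y',Z')$, be assigned to the same gate. Exchanging $S_j$ and $S'_j$ gives two derivations of total size $2B$, so both yield minimum hub covers. In particular, $S_j$ and $S'_j$ meet the same positions.

Every arm is seen by some part, and a part that alone sees an arm owns it. Hence there are distinct indices $i,j$ such that each of $S_i,S_j$ sees one of the two arms containing $X$. Otherwise a single part would own both arms.

Replace $S_j$ by $S'_j$ in $S$, and let $X^*$ be the first vector encoded by the resulting cover. This cover agrees with $S$ on the positions of $S_i$. By the choice of the vectors $z_1,\dots,z_L$, the difference $X^*-X$ therefore lies in a subspace of dimension at most 7. The cover agrees with $S'$ on the positions of $S_j$, so the same is true of $X'-X^*$. Both subspaces are determined by the partition of $S$.

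There are thus at most $2^{14}$ possibilities for $X'$, and likewise for $Y'$ and $Z'$. Each gate receives at most $2^{42}$ of the $2^{3N}$ triples, as required. □

With the vertex cover links, the same proof gives a lower bound of $(8-\varepsilon)^k$ for weighted MVC. Baker's base 8 is therefore optimal in this model, and its counterpart for hub covers is $8^\alpha=\varphi^6$.

## 6. Conclusion

On planar graphs, a boundary vertex is worth one bit for vertex cover and $2\log_2\varphi$ bits for hub cover. We proved this as a two-way reduction, so an improvement in the base of either problem transfers to the other. For $(\min,+)$ dynamic programming, we determined the bases exactly.

Theorem 5.1 does not exclude an $8^kn^{O(1)}$ algorithm that uses other operations or exploits unit weights. By Theorem 4.1, such an algorithm would solve vertex cover on $k$-level graphs in time $4.48^kn^{O(1)}$, and we do not know whether this is possible. It would also be interesting to know whether the same rate of exchange holds for treewidth on every fixed surface.
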